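\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\id}{\mathrm{id}}

\allowdisplaybreaks[4]
\begin{document}

\title[Strong Independence of Bivariate Order Statistics]{Sharp Bounds for the Asymptotic Independence of Bivariate Order Statistics in Variational Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Falk and Wisheckel showed for five types of rank sequences that the componentwise order statistics (os) of a bivariate sample have independent weak limits, whatever the copula. We determine the largest possible dependence for all ranks, and we measure it in variational distance. If $a\le b$ are the two ranks, each counted from the nearer end of the sample, then the supremum over all copulas is of exact order $(a/b)^{1/2}$. We compute its asymptotic constant as $a/b\to0$. We also characterize asymptotic independence under a given copula when $b\to\infty$, and we obtain the exact order in arbitrary dimension. The main tool is an expansion of the conditional distribution of bivariate os that is uniform in the copula.
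\end{abstract}

\maketitle

\section{Introduction}

Consider the order statistics (os) $U_{1:n}\le\dots\le U_{n:n}$ of $n$ independent random variables (rv) that are uniform on $(0,1)$. Their dependence is well understood. \citet{FR88} bounded the dependence between the $i$ smallest and the $k$ largest os by a constant multiple of
\begin{equation}\label{eq:FR}
\left(\frac{ik}{n(n-i-k+1)}\right)^{1/2},
\end{equation}
and \citet{DCR20} found the rates at which the mutual information of two os decays.

Now let $(U_i,V_i)$, $1\le i\le n$, be a sample of independent observations of a rv $(U,V)$ whose distribution function (df) is a copula $C$, and order the two components separately. The dependence within the bivariate os $(U_{r:n},V_{s:n})$ can be measured by
\[
\delta(C):=\sup_{x,y}\abs{P(U_{r:n}\le x,V_{s:n}\le y)-P(U_{r:n}\le x)P(V_{s:n}\le y)}
\]
or by the larger variational distance
\[
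\beta(C):=\sup_{E}\abs{P((U_{r:n},V_{s:n})\in E)-(P_r\otimes P_s)(E)}.
\]
Here $P_r$ is the distribution of $U_{r:n}$ and $E$ runs through all Borel sets of the plane. By the quantile transformation, upper bounds for these distances carry over to samples with arbitrary margins.

Limit distributions of bivariate os are given by \citet{Ga75} for extreme ranks, by \citet{CHY97} and \citet{FW16} for intermediate ranks, and by \citet[Theorem 7.1.2]{Re89} for central ranks. \citet{Ba01} treats all nine combinations of these types, with conditions for the limit df to factorize. Convergence of componentwise maxima in variational distance was proved by \citet{FPR19} under differentiability conditions on $C$.

Our starting point is Theorem 3.1 of \citet{FW17}. It yields $\delta(C)\to0$ for every $C$ if one os is extreme and the other is intermediate or central, or if one is intermediate and the other is central. It also covers two intermediate os $U_{n-k+1:n}$, $V_{n-j+1:n}$ under the condition $j/\sqrt k\to0$. It provides no rate and makes no assertion about $\beta(C)$.

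Call $\min(r,n+1-r)$ the \emph{depth} of the rank $r$, and let $a\le b$ be the depths of $r$ and $s$ in increasing order. We prove that, with a universal constant $K$,
\begin{equation}\label{eq:intro}
K^{-1}\sqrt{a/b}\le\sup_C\delta(C)\le\sup_C\beta(C)\le K\sqrt{a/b}
\end{equation}
for all $n,r,s$. Thus the single condition $a/b\to0$ is necessary and sufficient for asymptotic independence under all copulas, and it gives independence in variational distance. In particular, $j/\sqrt k\to0$ can be relaxed to $j/k\to0$. We also determine $\sup_C\beta(C)$ up to a factor $1+o(1)$ whenever $a/b\to0$, and we show that $\delta(C)\to0$ and $\beta(C)\to0$ are equivalent whenever $b\to\infty$. These results are in Section \ref{sec:main}. Section \ref{sec:multi} extends \eqref{eq:intro} to any dimension. It also shows that $j/\sqrt k\to0$ is the exact condition if $V_{n-j+1:n}$ is replaced by the block of the $j$ largest os.

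For $\delta$ alone, the upper bound in \eqref{eq:intro} is not hard. The joint df of the os is monotone in $C$, so one can pass to the Fr\'echet bounds $V=U$ and $V=1-U$ \citep[cf.][]{AKT05} and use \eqref{eq:FR}. This reduction fails for $\beta$: for a median and a minimum, the worst copula asymptotically produces $e+1$ times the dependence of the Fr\'echet bounds. Moreover, the bivariate os need not have a density. We start instead from the representation of the conditional df by \citet{FW17} and exchange the df of the observations one at a time, as in Lindeberg's method. The outcome is Lemma \ref{lem:expansion}, our main tool.

\section{Expansion of the Conditional Distribution of Bivariate OS}

By $K$ we denote positive universal constants, which may change from line to line, and by $\varphi$ the standard normal density. We write $\norm f$ for the total variation of a function $f$ on $\R$. Two distributions with df $F,\tilde F$ then have variational distance $\Vert F-\tilde F\Vert/2$, and
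\begin{equation}\label{eq:product}
\Vert(F-\tilde F)f\Vert\le\norm f+2\sup\abs f\le3\norm f\qquad\text{if }f(-\infty)=0.
\end{equation}

In this section we assume
\begin{equation}\label{eq:normal}
1\le s\le r\le(n+1)/2.
\end{equation}
Let $G_r$ and $g_r$ be the df and the density of $U_{r:n}$, and put
\[
h(x):=\frac{g_r(x)}n=\binom{n-1}{r-1}x^{r-1}(1-x)^{n-r},\qquad 0\le x\le1.
\]
We continue $h$ by its boundary values outside $[0,1]$. For $0<y<1$ let $A_y$, $B_y$ and $L_y$ be the conditional df of $U$ given $V\le y$, $V>y$ and $V=y$, respectively. Thus, for $0\le x\le1$,
\[
yA_y(x)=C(x,y)=\int_0^yL_t(x)\,dt,\qquad yA_y(x)+(1-y)B_y(x)=x.
\]
Write $Y:=V_{s:n}$. We use Lemma 2.2 of \citet{FW17} in the following form.

\begin{lemma}[\citet{FW17}]\label{lem:FW}
For almost every $y$, the conditional df $G(\cdot\mid y)$ of $U_{r:n}$ given $Y=y$ is the df of the $r$-th smallest of $n$ independent rv, of which $s-1$ have df $A_y$, $n-s$ have df $B_y$, and one has df $L_y$.
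\end{lemma}

Our tool linearizes this representation. Put
\[
c(y):=s-1-ny,\qquad H_y:=L_y-B_y+c(y)(A_y-B_y).
\]
The mean and the variance of the beta distribution give
\begin{equation}\label{eq:moments}
E(nY)\le s,\qquad\operatorname{Var}(nY)\le s,\qquad E\big(c(Y)^2\big)\le s+1.
\end{equation}

\begin{lemma}\label{lem:expansion}
If $s\le r/4$, then every copula $C$ satisfies
\[
E\norm{G(\cdot\mid Y)-G_r-hH_Y}\le Ks/r.
\]
\end{lemma}

The proof needs two facts about a sum $S$ of independent Bernoulli rv. Write $f_S(j):=P(S=j)$ and $\nabla f(j):=f(j-1)-f(j)$. The first fact is a local limit estimate of standard type.

\begin{lemma}\label{lem:local}
If $S$ has mean $\mu$ and variance $v\ge1$, then
\begin{equation}\label{eq:diff}
\abs{\nabla^\ell f_S(j)}\le\frac{Kv^{-(\ell+1)/2}}{1+(j-\mu)^2/v},\qquad\ell=1,2,\quad j\in\mathbb Z.
\end{equation}
For every sequence of such sums with $v\to\infty$,
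\begin{equation}\label{eq:llt}
\sup_j\abs{\sqrt v\,f_S(j)-\varphi\big((j-\mu)/\sqrt v\big)}\to0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi=\prod_m\psi_m$ be the characteristic function of $S-\mu$, and let $v_m\le1/4$ be the variance of the $m$-th summand. For $\abs t\le\pi$ we have
\[
\abs{\psi_m(t)}^2=1-4v_m\sin^2(t/2)\le e^{-4v_mt^2/\pi^2},\quad\abs{\psi_m'(t)}\le v_m\abs t,\quad\abs{\psi_m''(t)}\le v_m.
\]
Omitting two summands leaves a variance of at least $v/2$. Hence $\abs{\psi^{(k)}(t)}\le Kv^{k/2}e^{-vt^2/20}$ for $k=0,1,2$, and $\chi(t):=(e^{it}-1)^\ell\psi(t)$ satisfies
\[
\abs{\chi^{(k)}(t)}\le Kv^{(k-\ell)/2}e^{-vt^2/40},\qquad k=0,1,2.
\]
By Fourier inversion,
\[
\nabla^\ell f_S(j)=\frac1{2\pi}\int_{-\pi}^\pi e^{-it(j-\mu)}\chi(t)\,dt,
\]
which is at most $Kv^{-(\ell+1)/2}$ in modulus. Now integrate by parts twice. The boundary terms cancel, because $e^{it\mu}\chi^{(k)}(t)$ has period $2\pi$. We obtain $(j-\mu)^2\abs{\nabla^\ell f_S(j)}\le Kv^{1-(\ell+1)/2}$, and \eqref{eq:diff} follows. Finally, $\psi(t/\sqrt v)\to e^{-t^2/2}$ by Lindeberg's theorem. The inversion formula with $\ell=0$ and dominated convergence then give \eqref{eq:llt}.
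\end{proof}

The second fact requires no regularity of the df involved. This is why no assumption on the copula will be needed.

\begin{lemma}\label{lem:variation}
Let $\ell\in\set{1,2}$ and let $F_1,\dots,F_{n-\ell}$ be arbitrary df, all but at most $r/2$ of which coincide. Let $S(x)$ be a sum of independent Bernoulli rv with parameters $F_1(x),\dots,F_{n-\ell}(x)$. Then the function $u(x):=\nabla^{\ell-1}f_{S(x)}(r-1)$ satisfies
\[
\norm u\le Kr^{-\ell/2}.
\]
\end{lemma}

\begin{proof}
The function $u$ is a linear combination of the nondecreasing functions $x\mapsto P(S(x)\ge j)$, $r-2\le j\le r$, and the moduli of the coefficients add up to at most $4$. So $\norm u\le4$, and we may assume $r\ge100$. It suffices to bound the variation along an arbitrary finite set of points. By interpolating between these points we may assume that all $F_i$ are continuous and piecewise linear.

Put $\mu(x):=\sum_iF_i(x)$, and note that $\operatorname{Var}S(x)\le\mu(x)$. By Chebyshev's inequality, the three monotone functions above are at most $K/r$ on the interval $\set{\mu\le3r/4}$ and at least $1-K/r$ on the interval $\set{\mu\ge5r/4}$. These two intervals therefore contribute at most $K/r$ to $\norm u$.

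Let $3r/4<\mu(x)<5r/4$. Denote by $N$ the number of coinciding df and by $t$ their value at $x$. Then $N\ge n-2-r/2\ge3r/2-3$ and $r/4\le Nt\le5r/4$, so that
\[
Nt(1-t)\ge\tfrac12\min(Nt,N(1-t))\ge r/8-3/2.
\]
Consequently the sum $S_i(x)$, in which the $i$-th summand is omitted, has a variance between $r/10$ and $5r/4$. Its mean differs from $\mu(x)$ by at most $1$. Since $f_{S(x)}=f_{S_i(x)}+F_i(x)\nabla f_{S_i(x)}$ for each $i$, the chain rule and \eqref{eq:diff} give
\[
\abs{u'(x)}=\Big|\sum_iF_i'(x)\nabla^\ell f_{S_i(x)}(r-1)\Big|\le\frac{Kr^{-(\ell+1)/2}\mu'(x)}{1+(r-\mu(x))^2/r}
\]
outside a finite set. The integral of the right-hand side is at most $Kr^{-\ell/2}$.
\end{proof}

Take $n$ independent rv with df $F_1,\dots,F_{n-1},F$, and let $S(x)$ count those among the first $n-1$ that do not exceed $x$. The $r$-th smallest of the $n$ rv has the df
\begin{equation}\label{eq:replace}
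P(S(x)\ge r)+F(x)f_{S(x)}(r-1).
\end{equation}
This identity describes the effect of exchanging a single df.

\begin{proof}[Proof of Lemma \ref{lem:expansion}]
Fix $y$ and drop it from $A_y,B_y,L_y,H_y,c(y)$. Let $S_{m,N}(x)$ be a sum of $N$ independent Bernoulli rv, $m$ of them with parameter $A(x)$ and the others with parameter $B(x)$. Put
\[
Q_m(x):=P(S_{m,n}(x)\ge r),\qquad h_m(x):=P(S_{m,n-1}(x)=r-1),
\]
and $d_m(x):=\nabla f_{S_{m,n-2}(x)}(r-1)$. Since $r\ge4$, the functions $h$, $h_m$ and $d_m$ vanish at $-\infty$. Conditioning on one summand gives
\[
Q_{m+1}-Q_m=(A-B)h_m,\qquad h_{m+1}-h_m=(A-B)d_m.
\]
We claim that
\begin{equation}\label{eq:lipschitz}
\norm{h_m-h_{s-1}}\le K\abs{m-s+1}/r,\qquad0\le m\le n-1.
\end{equation}
For $m\le r/2$ this follows from \eqref{eq:product} and Lemma \ref{lem:variation} with $\ell=2$. For $m>r/2$ it holds because $\norm{h_m}\le2$ for all $m$ and $m-s+1\ge r/4$. Summing once more, we get
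\begin{equation}\label{eq:taylor}
\norm{Q_m-Q_{s-1}-(m-s+1)(A-B)h_{s-1}}\le K(m-s+1)^2/r
\end{equation}
for $0\le m\le n$.

Let $M$ and $M'$ be binomial with parameters $(n,y)$ and $(n-1,y)$. As $yA+(1-y)B$ is the uniform df, we have $G_r=E(Q_M)$ and $h=E(h_{M'})$. Note that $E(M-s+1)=-c$. Averaging \eqref{eq:taylor} and \eqref{eq:lipschitz} therefore yields
\begin{align*}
\norm{G_r-Q_{s-1}+c(A-B)h_{s-1}}&\le K(c^2+ny)/r,\\
\norm{h-h_{s-1}}&\le K(1+\abs c+\sqrt{ny})/r.
\end{align*}
By Lemma \ref{lem:FW} and \eqref{eq:replace}, $G(\cdot\mid y)=Q_{s-1}+(L-B)h_{s-1}$. So the first left-hand side equals $\norm{G(\cdot\mid y)-G_r-Hh_{s-1}}$. Furthermore, $\norm{H(h-h_{s-1})}\le3(1+\abs c)\norm{h-h_{s-1}}$ by \eqref{eq:product}. Altogether,
\[
\norm{G(\cdot\mid y)-G_r-hH}\le K(1+c^2+ny)/r.
\]
The assertion follows from \eqref{eq:moments}.
\end{proof}

\section{Asymptotic Independence in Variational Distance}\label{sec:main}

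In this section $r,s\in\set{1,\dots,n}$ are arbitrary ranks with ordered depths $a\le b$. In asymptotic statements $n\to\infty$, and $r$, $s$ and $C$ may depend on $n$. Put $p:=r/(n+1)$, $q:=s/(n+1)$, $\sigma_r^2:=np(1-p)$, $\sigma_s^2:=nq(1-q)$, and
\[
D(x,y):=C(x,y)-xy,\qquad\rho_n:=\frac{D(p,q)}{(p(1-p)q(1-q))^{1/2}}.
\]
Two quantities enter the asymptotic constant. With $T_a$ a sum of $a$ independent standard exponential rv, let
\[
\kappa_a:=E\max(a-T_a,\,1,\,T_a-a+1).
\]
For $0<\lambda\le1/2$ and $\tau\ge0$ let
\[
J(\lambda,\tau):=\max\big(\alpha e^{-u^2/2}+\alpha'e^{-v^2/2}\big),
\]
where the maximum is over $0\le\alpha\le\lambda$, $0\le\alpha'\le1-\lambda$ and $u,v\ge0$ with $u+v=\tau(\alpha+\alpha')$. Allowing $u+v\ge\tau(\alpha+\alpha')$ does not change its value. We have $1-\lambda\le J(\lambda,\tau)\le1=J(\lambda,0)$, and by shifting $u$ we see that $\abs{J(\lambda,\tau)-J(\lambda,\tau')}\le\abs{\tau-\tau'}$.

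\begin{theorem}\label{thm:main}
There is a universal constant $K$ for which the following hold.
\begin{itemize}[leftmargin=.9cm]
\item[(i)] For all $n,r,s$,
\[
K^{-1}\sqrt{a/b}\le\sup_C\delta(C)\le\sup_C\beta(C)\le K\sqrt{a/b}.
\]
The lower bound is achieved by one of the copulas given by $V=U$ and $V=1-U$.
\item[(ii)] For all $n,r,s$ and $C$ there is a finite signed measure $\nu$ on $[0,1]^2$ with $\nu([0,x]\times[0,y])=D(x,y)g_r(x)g_s(y)/n$, and
\[
\sup_E\abs{P((U_{r:n},V_{s:n})\in E)-(P_r\otimes P_s)(E)-\nu(E)}\le Ka/b.
\]
\item[(iii)] If $a/b\to0$, then, with $\lambda:=b/(n+1)$ and $\sigma^2:=n\lambda(1-\lambda)$,
\[
\sup_C\beta(C)=(1+o(1))\,\frac{\kappa_a\,J(\lambda,a/\sigma)}{\sqrt{2\pi}\,\sigma}.
\]
\item[(iv)] If $a\to\infty$ and $\rho_n\to\rho\in(-1,1)$, then
\[
\left(\frac n{\sigma_r}(U_{r:n}-p),\,\frac n{\sigma_s}(V_{s:n}-q)\right)
\]
converges in variational distance to the bivariate normal distribution with standard margins and correlation $\rho$.
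\item[(v)] If $b\to\infty$, then the conditions $\beta(C)\to0$, $\delta(C)\to0$ and $\rho_n\to0$ are equivalent.
\end{itemize}
\end{theorem}

All five cases in Theorem 3.1 of \citet{FW17} satisfy $a/b\to0$. The densities of their standardized margins converge pointwise. By (i) and Scheff\'e's lemma, all five limit relations therefore hold in variational distance, uniformly in $C$. The one for two intermediate os holds for every copula if and only if $\min(j,k)/\max(j,k)\to0$.

The df of $\nu$ in (ii) corresponds to the linear term in the expansion of the bivariate binomial distribution by \citet{AG35}; our contribution is the bound for the remainder over all Borel sets. The versions of (iv) and (v) for weak convergence are of the kind found in the papers cited in the introduction. The point here is that they hold in variational distance even for singular copulas.

Part (iii) covers several regimes. If both os are intermediate, then $\kappa_a\sim(2a/\pi)^{1/2}$ and $J\to1$, so that
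\[
\sup_C\beta(C)\sim\frac1\pi\sqrt{a/b}.
\]
If one os is central, the constant changes when $a$ is of order $\sqrt n$, because $J(\lambda,\tau)$ decreases from $1$ to $1-\lambda$ as $\tau$ goes from $0$ to $\infty$. For a median and a minimum, $\kappa_1=1+e^{-1}$ gives
\[
\sup_C\beta(C)\sim(1+e^{-1})\sqrt{2/(\pi n)}.
\]
For comparison, if $V=U$ then $H_y(x)=(1-ny)(1-x)/(1-y)$ on $[y,1]$, and \eqref{eq:beta1} below leads to $\beta(C)\sim e^{-1}\sqrt{2/(\pi n)}$. By symmetry the same holds for $V=1-U$. The proof shows that, up to reflections, the worst case in (iii) is always attained asymptotically by a cyclic shift $U=V+x_0\pmod1$.

The function $J$ arises from the following extremal problem.

\begin{lemma}\label{lem:ramp}
Let $0<\lambda\le1/2$ and $\tau>0$. Let $\Theta:\R\to[-\lambda,1-\lambda]$ be a nondecreasing function that has a zero and is Lipschitz with constant $1/\tau$. Then
\[
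\norm{\varphi\Theta}\le2\varphi(0)J(\lambda,\tau).
\]
Equality holds for a function $\Theta_z(\xi):=\max(-\lambda,\min((\xi-z)/\tau,1-\lambda))$ with $z-\tau\lambda\le0\le z+\tau(1-\lambda)$.
\end{lemma}

\begin{proof}
Let $\Theta(z)=0$, and put $W(\xi,\theta):=\varphi(\xi^+)(1-\tau\xi^+\theta)^+$. For $\theta\ge0$ this is nonincreasing in $\xi$. As $\varphi\Theta$ vanishes at $z$ and at $\infty$, half of its variation on $[z,\infty)$ equals
\begin{equation}\label{eq:control}
\int_z^\infty\big((\varphi\Theta)'\big)^+d\xi\le\int_z^\infty W(\xi,\Theta(\xi))\Theta'(\xi)\,d\xi\le\int_0^{1-\lambda}W(z+\tau\theta,\theta)\,d\theta.
\end{equation}
To see the first inequality, note that for $z<0$ the interval $[z,0]$ contributes $\varphi(0)\Theta(0)$ to both sides. For $\xi>z^+$ we have $(\varphi\Theta)'=\varphi\,(\Theta'-\xi\Theta)$, and $(\Theta'-\xi\Theta)^+\le\Theta'(1-\tau\xi\Theta)^+$ because $0\le\tau\Theta'\le1$. The second inequality follows from $\xi\ge z+\tau\Theta(\xi)$.

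Both inequalities in \eqref{eq:control} are equalities for $\Theta_z$. The same argument, applied to $-\Theta(-\xi)$, treats the interval $(-\infty,z]$. Hence $\norm{\varphi\Theta}\le\norm{\varphi\Theta_z}$.

The function $\varphi\abs{\Theta_z}$ is log-concave on each side of $z$. Let $\xi_1<z<\xi_2$ be its maximum points on the two sides, and put $\alpha:=-\Theta_z(\xi_1)$, $\alpha':=\Theta_z(\xi_2)$. Then $\norm{\varphi\Theta_z}=2\alpha\varphi(\xi_1)+2\alpha'\varphi(\xi_2)$ and $\abs{\xi_1}+\abs{\xi_2}\ge\tau(\alpha+\alpha')$. This proves the inequality.

Conversely, let $(\alpha,\alpha',u,v)$ attain the maximum that defines $J$, and put $z:=\tau\alpha-u$. Then $\Theta_z(-u)=-\alpha$ and $\Theta_z(v)=\alpha'$, so $\norm{\varphi\Theta_z}\ge2\varphi(0)J(\lambda,\tau)$. Moreover, $z-\tau\lambda\le-u\le0\le v\le z+\tau(1-\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
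Replacing $U$ by $1-U$ and $r$ by $n+1-r$ preserves $a$, $b$, $\beta$ and $\delta$. It reflects $\nu$ and changes the sign of $\rho_n$. The same applies to $V$, and the two components can be interchanged. Passing to subsequences where necessary, we may thus assume \eqref{eq:normal}. Then $a=s$, $b=r$, $\lambda=p$, $\sigma=\sigma_r$ and $r/4\le\sigma^2\le r$.

Put $h^*:=\max h$. We have
\begin{equation}\label{eq:hstar}
K^{-1}r^{-1/2}\le h(p)\le h^*\le Kr^{-1/2}.
\end{equation}
The upper bound is trivial for $r=1$ and follows from Lemma \ref{lem:variation} otherwise. The lower bound follows from Chebyshev's inequality, because $r-1=\lfloor np\rfloor$ is a mode of the binomial distribution with parameters $(n-1,p)$.

Since $h$ is unimodal, $\norm{h1_I}\le2h^*$ for every interval $I$. The difference of two df is a mixture of functions $\pm1_I$, and therefore
\begin{equation}\label{eq:unimodal}
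\Vert h(F-\tilde F)\Vert\le2h^*\qquad\text{for all df }F,\tilde F.
\end{equation}
In $H_y=L_y+c(y)A_y-(1+c(y))B_y$ the three coefficients add up to zero, and the positive ones add up to
\[
w(y):=\max(1+c(y),1,-c(y))=\max(s-ny,\,1,\,ny-s+1).
\]
So $H_y/w(y)$ is a difference of two df. From \eqref{eq:unimodal}, \eqref{eq:hstar} and \eqref{eq:moments} we get
\begin{equation}\label{eq:upper}
\beta_1(C):=\tfrac12E\norm{hH_Y}\le h^*E(w(Y))\le K\sqrt{s/r}.
\end{equation}

\medskip\noindent\emph{Part} (ii).
Define $\nu$ by integrating, with respect to $g_s(y)\,dy$, the signed measure in $x$ that has the df $hH_y$. Then $\nu$ has total mass zero, and $\sup_E\abs{\nu(E)}=\beta_1(C)$. We have $D(x,y)=y(1-y)(A_y-B_y)(x)$ and $x=B_y(x)+y(A_y-B_y)(x)$. For each $x$ and almost every $y$ it follows that
\begin{align*}
\frac\partial{\partial y}\big(D(x,y)g_s(y)\big)&=\big(L_y(x)-x+(s-1-(n-1)y)(A_y-B_y)(x)\big)g_s(y)\\
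&=H_y(x)g_s(y).
\end{align*}
Since $D(x,0)=0$, the measure $\nu$ has the stated df. For $s\le r/4$ the error bound is Lemma \ref{lem:expansion}. For $s>r/4$ it follows from \eqref{eq:upper}. In particular, uniformly in $C$,
\begin{equation}\label{eq:beta1}
\beta(C)=\beta_1(C)+O(s/r).
\end{equation}

\medskip\noindent\emph{Part} (i).
The upper bound follows from \eqref{eq:upper} and \eqref{eq:beta1}. For the lower bound take $V=U$, so that $D(p,q)=q(1-p)\ge q/2$. Apply (ii) to $[0,p]\times[0,q]$ and use \eqref{eq:hstar} for both ranks. This gives
\[
\delta(C)\ge K^{-1}\sqrt{s/r}-Ks/r,
\]
which suffices if $s/r\le\varepsilon$, with a small universal $\varepsilon>0$.

If $s/r>\varepsilon$, then $U_{r:n}$ and $U_{s:n}$ have the correlation $(q(1-p)/(p(1-q)))^{1/2}\ge(\varepsilon/2)^{1/2}$. A standardized beta rv with both parameters at least $1$ has a fourth moment of at most $9$. By Hoeffding's covariance identity and Markov's inequality, the correlation is therefore at most
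\[
\iint_{\R^2}\min\left(\delta(C),\frac9{\max(\abs u,\abs v)^4}\right)du\,dv=24\sqrt{\delta(C)}.
\]
So in this case $\delta(C)$ is bounded below by a positive universal constant.

\medskip\noindent\emph{Part} (iii).
Here $r\to\infty$ and $q\to0$. The asserted expression is of order $\sqrt{s/r}$, so by \eqref{eq:beta1} we may replace $\beta$ by $\beta_1$.

Let $\varphi_n(\xi):=\sigma h(p+\sigma\xi/n)$, which is the density of $n(U_{r:n}-p)/\sigma$. By \eqref{eq:llt}, $\varphi_n\to\varphi$ locally uniformly. The mode $x^*=(r-1)/(n-1)$ of $h$ is $p+O(1/n)$, and hence $\sigma h^*\to\varphi(0)$. The formula
\[
h'(x)=h(x)\,\frac{r-1-(n-1)x}{x(1-x)}
\]
shows that $\varphi_n'\to\varphi'$ pointwise. Also $\int\abs{\varphi_n'}=2\sigma h^*\to\int\abs{\varphi'}$. Scheff\'e's lemma now yields
\begin{equation}\label{eq:bv}
\norm{\varphi_n-\varphi}\to0.
\end{equation}
By a subsequence argument it suffices to treat the cases of constant $s$ and of $s\to\infty$.

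Let $s$ be constant. Then $J(p,s/\sigma)\to1$. Moreover, $nY$ converges in distribution to $T_s$ with bounded second moments, so $E(w(Y))\to\kappa_s$. Thus \eqref{eq:upper} gives the required upper bound. For the lower bound take $U=V+p\pmod1$. For $y<1-p$, the df $A_y$ is uniform on $[p,p+y]$, the df $L_y$ has a unit jump at $p+y$, and $B_y$ has a constant value $t\in[0,1]$ on $[p,p+y]$. With $c=c(y)$, the values of $H_y$ at $0$, $p$, $(p+y)-$, $p+y$ and $1$ are
\[
0,\qquad-(1+c)t,\qquad c-(1+c)t,\qquad(1+c)(1-t),\qquad0.
\]
The moduli of their increments add up to $\abs{1+c}+\abs c+1=2w(y)$. Both $\sigma h(p)$ and $\sigma h(p+y)$ tend to $\varphi(0)$, uniformly for bounded $ny$. Hence $\sigma\norm{hH_y}\ge2\varphi(0)w(y)-o(1)$, uniformly for bounded $ny$. It follows that $\liminf\sigma\beta_1(C)\ge\varphi(0)\kappa_s$, as required.

Now let $s\to\infty$. For $y<y'$ there is a df $F$ with
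\[
A_{y'}-A_y=\frac{y'-y}{y'}(F-A_y),\qquad B_y-B_{y'}=\frac{y'-y}{1-y}(F-B_{y'}),
\]
namely the conditional df of $U$ given $y<V\le y'$. By \eqref{eq:unimodal} and $q\le1/2$,
\[
\norm{hH_y-c(y)h(A_q-B_q)}\le2h^*+4h^*\abs{c(y)}\abs{y-q}/q.
\]
At $y=Y$ the right-hand side has expectation $O(1/\sigma)$, by \eqref{eq:moments} and the Cauchy--Schwarz inequality. Writing $\id$ for the uniform df, we have $A_q-B_q=(A_q-\id)/(1-q)$. Thus, uniformly in $C$,
\begin{equation}\label{eq:reduction}
\beta_1(C)=\frac{E\abs{c(Y)}}{2(1-q)}\norm{h(A_q-\id)}+O(1/\sigma).
\end{equation}
The asymptotic normality of $Y$ and $T_s$, together with \eqref{eq:moments}, gives $E\abs{c(Y)}\sim(2s/\pi)^{1/2}\sim\kappa_s$.

Integration by parts shows that $\int_0^1\abs{h'(x)}\abs{x-x^*}dx=\int_0^1h(x)\,dx=1/n$, and so $\norm{h(\id-p)}=O(1/n)$. Put $\Theta(\xi):=A_q(p+\sigma\xi/n)-p$. By \eqref{eq:bv}, uniformly in $C$,
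\[
\sigma\norm{h(A_q-\id)}=\norm{\varphi_n\Theta}+o(1)=\norm{\varphi\Theta}+o(1).
\]
The density of $A_q$ is at most $1/q$. Therefore Lemma \ref{lem:ramp} applies with $\lambda=p$ and $\tau=nq/\sigma=s/\sigma+o(1)$, and it gives $\norm{\varphi\Theta}\le2\varphi(0)J(p,\tau)$.

The extremal function $\Theta_z$ of that lemma corresponds to a df $A_q$ that is uniform on an interval $[x_0,x_0+q]$ containing $p$. This interval lies in $[0,1]$, because $q\le p\le1/2$. So the bound is attained by $U=V+x_0\pmod1$. As $J(p,\tau)=J(p,s/\sigma)+o(1)$ and $J\ge1/2$, the assertion follows from \eqref{eq:reduction}.

\medskip\noindent\emph{Part} (iv).
Of the $n$ rv in Lemma \ref{lem:FW}, the $n-1$ with df $A_y$ or $B_y$ have densities. For each of them let $S_i(x)$ be the number of the other $n-1$ rv that do not exceed $x$. Discard the event that the rv with df $L_y$ has rank $r$, and use $yA_y'+(1-y)B_y'=1$. We find that the conditional distribution of $U_{r:n}$ given $Y=y$ dominates the measure on $(0,1)$ with density
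\begin{equation}\label{eq:minorant}
\min\left(\frac{s-1}y,\frac{n-s}{1-y}\right)\min_iP(S_i(x)=r-1).
\end{equation}

Fix $\xi,\eta\in\R$ and put $x=p+\sigma_r\xi/n$, $y=q+\sigma_s\eta/n$. We have $\sigma_r\ge\sigma_s\to\infty$, so the first factor in \eqref{eq:minorant} is $n(1+o(1))$. The function $D$ is Lipschitz with constant $1$ in each argument, whence $nD(x,y)/(\sigma_r\sigma_s)\to\rho$. Uniformly in $i$, we obtain
\begin{align*}
E(S_i(x))&=nx+(s-ny)\frac{D(x,y)}{y(1-y)}+O(1)=r+\sigma_r(\xi-\rho\eta+o(1)),\\
\operatorname{Var}(S_i(x))&=nx(1-x)-\frac{nD(x,y)^2}{y(1-y)}+O(\sigma_s)=\sigma_r^2(1-\rho^2+o(1)).
\end{align*}
By \eqref{eq:llt}, the distribution of the standardized pair thus dominates a measure whose density $k_n$ converges pointwise to
\[
k(\xi,\eta):=\frac{\varphi(\eta)}{\sqrt{1-\rho^2}}\,\varphi\left(\frac{\xi-\rho\eta}{\sqrt{1-\rho^2}}\right).
\]
The variational distance in question is at most $\iint(k-k_n)^+$, which tends to $0$ by dominated convergence.

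\medskip\noindent\emph{Part} (v).
By a subsequence argument we may assume that $\rho_n\to\rho\in[-1,1]$ and that $s$ is constant or tends to infinity. If $s$ is constant, then all three conditions hold. This follows from (i) and from $\abs{D(p,q)}\le q(1-p)$, which implies $\abs{\rho_n}\le\sqrt{s/r}$.

Let $s\to\infty$. If $\rho=0$, then (iv) gives $\beta(C)\to0$, and this implies $\delta(C)\to0$. The central limit theorem for the pair of counts $\sum_i1_{[0,p]}(U_i)$, $\sum_i1_{[0,q]}(V_i)$, whose correlation is $\rho_n$, gives
\[
P(U_{r:n}\le p,V_{s:n}\le q)-P(U_{r:n}\le p)P(V_{s:n}\le q)\to\frac{\arcsin\rho}{2\pi}.
\]
Hence $\delta(C)\to0$ implies $\rho=0$.
\end{proof}

\section{Multivariate OS and Blocks of OS}\label{sec:multi}

Let $Z_i=(Z_i^1,\dots,Z_i^d)$, $1\le i\le n$, be independent rv that follow a $d$-variate copula $C$, $d\ge2$. For ranks $r_1,\dots,r_d$ denote by $\beta^{(d)}(C)$ the variational distance between the distribution of $(Z^1_{r_1:n},\dots,Z^d_{r_d:n})$ and the product of its $d$ margins.

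\begin{theorem}\label{thm:multi}
Let $a_1\le\dots\le a_d$ be the ordered depths of $r_1,\dots,r_d$, and put $\gamma:=\max_{j<d}(a_j/a_{j+1})^{1/2}$. Then
\[
K^{-1}\gamma\le\sup_C\beta^{(d)}(C)\le K_d\,\gamma,
\]
where $K$ is universal and $K_d$ depends only on $d$.
\end{theorem}

\begin{proof}
The lower bound follows by applying Theorem \ref{thm:main}(i) to a bivariate margin. For the upper bound we may assume $r_1\le\dots\le r_d\le(n+1)/2$. Put $r:=r_d$, $s:=r_{d-1}$, $U_i:=Z_i^d$ and $Y:=(Z^j_{r_j:n})_{j<d}$. By induction on $d$ and the triangle inequality, it suffices to show that the distribution of $(Y,U_{r:n})$ is within $K_d\sqrt{s/r}$ of the product of the distributions of $Y$ and $U_{r:n}$. We may assume $ds\le r/4$.

For $y\in(0,1)^{d-1}$ the hyperplanes $\set{z^j=y_j}$, $j<d$, divide $\R^d$ into open cells, which we index by the sign vectors $e$ of $(z^j-y_j)_{j<d}$. We write $e=+$ if all signs are positive. Let $p_e(y)$ be the probability of the cell $e$ and $N_e(y)$ the number of observations in it. Let $F_{e,y}$ be the conditional df of $U_1$ given that $Z_1$ lies in this cell, chosen arbitrarily if $p_e(y)=0$.

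Condition on the indices and values of the at most $d-1$ observations that supply the components of $Y$, and on the cells in which all other observations lie. Once the former are fixed, $Y$ is fixed, and each admissible assignment of cells is a product event in the remaining observations. Hence the $U_i$ are conditionally independent. The list $\mathcal F$ of their conditional df consists of $N_e(Y)$ copies of $F_{e,Y}$ for each $e$ and of at most $d-1$ degenerate df. At most $\sum_{j<d}r_j\le r/4$ of its entries differ from $F_{+,Y}$.

Given the sample, let $(N_e')$ be multinomial with parameters $n$ and $(p_e(Y))$, and let the list $\mathcal F'$ consist of $N_e'$ copies of $F_{e,Y}$ for each $e$. To every list belongs the df of the $r$-th smallest of $n$ independent rv with the listed df. Since $\sum_ep_e(Y)F_{e,Y}$ is the uniform df, the df belonging to $\mathcal F'$ averages over $(N_e')$ to $G_r$.

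Up to order, $\mathcal F$ can be turned into $\mathcal F'$ by exchanging
\[
k\le d+\sum_{e\ne+}\abs{N_e(Y)-N_e'}
\]
entries. If $k\le r/4$, then every intermediate list has at most $r/2$ entries different from $F_{+,Y}$. By \eqref{eq:replace}, \eqref{eq:product} and Lemma \ref{lem:variation} with $\ell=1$, the df belonging to $\mathcal F$ and $\mathcal F'$ then have a variational distance of at most $Kk/\sqrt r$. For $k>r/4$ this bound is trivial. By convexity, the distance we have to estimate is at most
\begin{equation}\label{eq:exchange}
KE(k)/\sqrt r.
\end{equation}

It remains to show that $E(k)\le K_d\sqrt s$. Let $e\ne+$, and choose $j_0$ such that the $j_0$-th sign of $e$ is negative. Then $p_e(y)\le y_{j_0}$. Put $q_j:=r_j/(n+1)$ and $\mathbf q:=(q_j)_{j<d}$. The variance of the binomial distribution gives
\[
E\abs{N_e'-np_e(Y)}\le\sqrt s,\qquad E\abs{N_e(\mathbf q)-np_e(\mathbf q)}\le\sqrt s.
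\]
Moreover, almost surely,
\begin{align*}
n\abs{p_e(Y)-p_e(\mathbf q)}&\le\sum_{j<d}n\abs{Y_j-q_j},\\
\abs{N_e(Y)-N_e(\mathbf q)}&\le\sum_{j<d}\Big(1+\Big|\sum_{i=1}^n1_{[0,q_j]}(Z_i^j)-r_j\Big|\Big).
\end{align*}
Both right-hand sides have an expectation of at most $d(\sqrt s+2)$. The triangle inequality completes the proof.
\end{proof}

We return to the bivariate case. The square root condition of \citet{FW17} is not needed for a single os, but it is the exact condition for a block. We state this for lower os; upper os follow by reflection.

\begin{theorem}\label{thm:block}
Let $s\le r\le(n+1)/2$, and let $\beta^*(C)$ be the variational distance between the joint distribution of $U_{r:n}$ and $(V_{1:n},\dots,V_{s:n})$ and the product of their two distributions. Then $\beta^*(C)\le Ks/\sqrt r$ for all $C$. Furthermore, $\sup_C\beta^*(C)\to0$ if and only if $s/\sqrt r\to0$.
\end{theorem}

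\begin{proof}
For the inequality we may assume $s\le r/4$. Argue as in the preceding proof with $Y=V_{s:n}$, but condition on the indices and values of all $s$ observations with $V_i\le Y$. Then $\mathcal F$ consists of $s$ degenerate df and $n-s$ copies of $B_Y$. The list $\mathcal F'$ consists of $M$ copies of $A_Y$ and $n-M$ copies of $B_Y$, where $M$ is conditionally binomial with parameters $(n,Y)$. Thus $E(k)\le s+E(M)\le2s$, and \eqref{eq:exchange} gives the inequality.

For the necessity of the condition take $U=V+p\pmod1$, and let $N$ be the number of $U_i$ below $p$. If $r-s\le N\le r-1$, then $U_{r:n}=p+V_{r-N:n}$. Under the product distribution, the event $U_{r:n}-p\in\set{V_{1:n},\dots,V_{s:n}}$ has probability zero. Hence
\[
\beta^*(C)\ge P(r-s\le N\le r-1).
\]
The rv $N$ is binomial with parameters $(n,p)$. Along a subsequence with $s/\sqrt r\ge\varepsilon>0$, this probability stays away from zero. For $r\to\infty$ this follows from the central limit theorem, and for bounded $r$ from $P(N=r-1)\ge(1-p)h(p)$ and \eqref{eq:hstar}.
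\end{proof}

\end{document}
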